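\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\alloc}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof that LSH based Memory Allocation (LMA)\\ Solves RSCMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation models can save memory by letting similar tokens share embedding
parameters. The main theorem of Desai, Pan, Sun, Chou and Shrivastava says that
under LSH based Memory Allocation (LMA), the fraction of parameters shared by two
tokens concentrates around their similarity. We give a self-contained proof in
which one derivative and one integral estimate give both tails. It uses no
concentration inequality, no moment generating function and no series estimate.
The original tail bound is claimed for every relative error $\eta>0$, and in that
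generality it is false. We prove it, with its original constants, for
$\eta\le\eta_*=1.81\ldots$, and show that this range cannot be enlarged. The same
proof gives a valid bound for every $\eta>0$. We also determine exactly the
parameters for which the original bound holds in every dimension.
\end{abstract}

\section{Introduction}

A recommendation model keeps a learned vector for each of millions of categorical
values, and these vectors account for most of its size. Desai et al.~\cite{scma}
proposed reading all the vectors from one small array, at addresses chosen by
locality sensitive hashing (LSH). Their main result \cite[Theorem 1]{scma} gives
the mean and variance of the fraction of addresses that two values share, and an
exponential bound on its tails.

\textbf{Where the work lies}: The shared fraction is an average of independent
bits, so its mean and variance are immediate. For the tails, \cite{scma} quotes
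the multiplicative Chernoff bound. The usual proofs of that bound have two stages.
They first derive an exponent containing logarithms or exponentials, and then
prove scalar inequalities to compare it with a quadratic.

\textbf{A proof in one stage}: Fix a pattern of shared coordinates whose density
is far from the mean, and move the collision probability towards that density.
The pattern becomes more likely. The logarithmic rate of increase is a rational
function that can be bounded by inspection, and its integral is already a multiple
of $\eta^2$. Since probabilities still sum to one after the move, such patterns
were rare before it. Comparing two product measures is a known
idea~\cite{chen,mulzer}. The simplification comes from estimating their ratio
before integrating, which removes the second stage.

\textbf{A necessary correction}: The tail bound in \cite{scma} is asserted for all
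$\eta>0$. We give a counterexample, so that statement cannot be proved as printed.
We prove the printed bound for every choice of similarity, memory size and $\eta$
for which it is true in all dimensions.

Sections~\ref{sec:scma} and~\ref{sec:hash} set out the problem and the hash
functions. Section~\ref{sec:lma} states the results, and
Section~\ref{sec:related} compares the proof with earlier ones. The whole proof of
the main theorem is Appendix~\ref{app:main}. Appendix~\ref{app:range} settles the
exact range.

\section{Semantically Constrained Memory Allocation (SCMA)}\label{sec:scma}

The notions in this section come from \cite{scma}. Let $S$ be a set of values,
$\phi:S\times S\to[0,1]$ a target similarity, $d\ge1$ the embedding dimension and
$m\ge1$ the number of memory cells.

\begin{defn}[Allocation and Shared Fraction]
An allocation $\alloc$ gives each $v\in S$ a matrix
$\alloc(v)\in\{0,1\}^{d\times m}$ with a single $1$ in each row. Row $i$ marks the
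cell holding coordinate $i$ of the embedding of $v$. The fraction of consistently
shared memory,
\[
f_\alloc(v_1,v_2)=\tfrac1d\langle\alloc(v_1),\alloc(v_2)\rangle_{\mathrm F},
\]
is the fraction of rows in which the two matrices agree.
\end{defn}

SCMA asks for $f_\alloc=\phi$. Its randomized version allows an error.

\begin{defn}[RSCMA]
A random allocation solves randomized SCMA with parameters $\epsilon,\delta$, which
may depend on the pair, if each pair $v_1,v_2$ satisfies
$\Pr(|f_\alloc(v_1,v_2)-\phi(v_1,v_2)|>\epsilon)\le\delta$.
\end{defn}

\section{Hashing Schemes}\label{sec:hash}

\subsection{Universal Hashing}
As in the analysis of \cite{scma}, a rehashing function is a random map $h$ into
$\{0,\ldots,m-1\}$ with $\Pr(h(y)=h(z))=1/m$ whenever $y\ne z$.

\subsection{Locality Sensitive Hashing}
The similarity is assumed to be an LSH kernel: there is a random function $l$ on
$S$ with $\Pr(l(v_1)=l(v_2))=\phi(v_1,v_2)$ for all $v_1,v_2$. For example,
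minwise hashing sends a nonempty set to its first element in a uniformly random
ordering of a finite universe. Its kernel is the Jaccard similarity, which is $0$
on disjoint sets.

\section{LSH based Memory Allocation (LMA): Solution to RSCMA}\label{sec:lma}

Draw LSH functions $l_1,\ldots,l_d$ and rehashing functions $h_1,\ldots,h_d$, all
independently. (The proof in \cite{scma} also takes the $d$ rehashed functions to
be independent.) The LMA allocation $\alloc_L$ puts coordinate $i$ of $v$ in cell
$h_i(l_i(v))$. Fix two values $v_1,v_2$ and write
\[
f=f_{\alloc_L}(v_1,v_2),\qquad \phi=\phi(v_1,v_2),\qquad
\Gamma=\phi+\frac{1-\phi}{m},\qquad
\epsilon=\eta\Gamma+\frac{1-\phi}{m}.
\]
The constant in our exponent is
\[
c(\eta)=\int_0^1\frac{1-u}{1+\eta u}\dd u .
\]
The integrand shows that $c$ decreases continuously and strictly from $1/2$ to $0$
on $[0,\infty)$. Define $\eta_*$ by $c(\eta_*)=1/3$.

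\begin{thm}[LMA solves RSCMA]\label{thm:main}
We have $\mathbb E(f)=\Gamma$ and $\mathbb V(f)=\Gamma(1-\Gamma)/d$. For every
$\eta>0$,
\begin{equation}\label{eq:all}
\Pr(|f-\phi|>\epsilon)\le 2\exp\{-c(\eta)\,d\Gamma\eta^2\}.
\end{equation}
In particular, for $0<\eta\le\eta_*$,
\begin{equation}\label{eq:orig}
\Pr(|f-\phi|>\epsilon)\le 2\exp\left\{-\frac{d\Gamma\eta^2}{3}\right\}.
\end{equation}
Thus LMA solves RSCMA with error $\epsilon$, and with $\delta$ equal to the
corresponding right-hand side.
\end{thm}

\noindent\textbf{Proof sketch}: Changing the collision probability from $\Gamma$
to one of $(1\pm\eta)\Gamma$ multiplies the probability of each bad pattern by at
least $\exp\{c(\eta)d\Gamma\eta^2\}$. Each of the two new measures has total mass
one. See Appendix~\ref{app:main}.

\noindent\textbf{Interpretation}: The mean, the variance and \eqref{eq:orig} are
the three formulas of \cite[Theorem 1]{scma}. The proof never evaluates $c$. To
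locate $\eta_*$ numerically, use
$c(\eta)=((1+\eta)\ln(1+\eta)-\eta)/\eta^2$. This gives $c(1.81)=0.3337\ldots$ and
$c(1.82)=0.3331\ldots$, so $1.81<\eta_*<1.82$. For $\eta<\eta_*$, which includes
the small errors of interest in RSCMA, \eqref{eq:all} is stronger than
\eqref{eq:orig}.

\subsection{LMA with Large Relative Error}

Inequality \eqref{eq:orig} can fail at ordinary memory sizes. Take two values with
$\phi=0$, and let $m=10^6$, $d=64$ and $\eta=10^4$. Then $\Gamma=10^{-6}$ and
$\epsilon=10^{-2}+10^{-6}<1/64$. A collision in the first coordinate already gives
$|f-\phi|>\epsilon$, so the left side of \eqref{eq:orig} is at least $10^{-6}$.
The right side is $2e^{-6400/3}$.

The next theorem says exactly how much of the original claim survives. Put
\[
K=\int_0^1\frac{1-u}{(1+\eta u)(1-\Gamma-\eta\Gamma u)}\dd u
\quad\text{if }(1+\eta)\Gamma<1,\qquad K=\infty\quad\text{otherwise}.
\]

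\begin{thm}[Exact range of the original bound]\label{thm:range}
Fix $\phi$, $m$ and $\eta>0$. If $K\ge1/3$, then \eqref{eq:orig} holds for every
$d$. If $K<1/3$, it fails for all sufficiently large $d$. In particular:
\begin{enumerate}
\item if $\Gamma\ge1/6$, then \eqref{eq:orig} holds for all $\eta>0$ and all $d$;
\item if $\eta>\eta_*$ and $(1+\eta)\Gamma<1-3c(\eta)$, then \eqref{eq:orig} fails
for all sufficiently large $d$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof sketch}: Keep the factor $1-p$ that the proof of
Theorem~\ref{thm:main} discards. For the converse, use the same likelihood ratio
on patterns just above the threshold. See Appendix~\ref{app:range}.

\noindent\textbf{Interpretation}: For any $\eta>\eta_*$, the second case occurs
when $\phi=0$ and $m$ is large. So $\eta_*$ in Theorem~\ref{thm:main} cannot be
replaced by a larger number.

\section{Related Work}\label{sec:related}

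We know of no later simplification of \cite[Theorem 1]{scma} itself. The reduction
to independent bits is the one in \cite{scma}, so the relevant comparison is with
proofs of the binomial tail bound. As a statement about binomial variables,
\eqref{eq:all} is the classical multiplicative Chernoff bound. The need to
restrict $\eta$ in \eqref{eq:orig} is well known, and the cut-off $1.81$ is not
new either.

\textbf{Exponential moments:} The method of Bernstein and
Chernoff~\cite{chernoff,hagerup} applies Markov's inequality to $e^{\lambda df}$,
factors and bounds the expectation, and chooses $\lambda$. A further estimate of
the exponential or the logarithm then gives the quadratic exponent. The shortest
versions bound $e^\lambda-1-\lambda$ by a multiple of $\lambda^2$ at the start, and
pay with a worse constant or a smaller range of $\eta$. The proofs of Chv\'atal
and of Impagliazzo and Kabanets, both presented in \cite{mulzer}, also choose an
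auxiliary parameter and need a final scalar estimate.

\textbf{Likelihood ratios and encoding:} The closest earlier work is Chen's
likelihood ratio method~\cite{chen} and the encoding argument in
\cite[Section 3.4]{mulzer}, which Mulzer credits to discussions with Devroye,
Lugosi and Morin. We take from them the comparison with the product measure whose
bias equals the threshold. They evaluate the ratio in closed form and obtain a
Kullback--Leibler exponent. In \cite{mulzer}, the passage from there to a two-sided
quadratic bound occupies Corollaries 4.1--4.5. It uses a power series for the
lower tail and Taylor's theorem for the upper tail, and ends with the constant
$1/4$.

\textbf{Combinatorial and stability arguments:} Kuszmaul~\cite{kuszmaul} gives a
proof with almost no algebra, and Steinke and Ullman~\cite{steinke} give one based
on differential privacy. Both lose constant factors in the exponent, so they do
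not yield \eqref{eq:orig}.

\textbf{Comparison with the present proof:} Our ingredients are standard.
Identity \eqref{eq:score} below is the Bernoulli score function, and $2c$ is the
function in Bennett's inequality~\cite{bennett}, whose integral form is known. The
converse in Appendix~\ref{app:range} is Cram\'er's change of measure argument for
lower bounds (compare \cite[Section 4]{chen}). What we contribute is the shorter
route. The closed form of the ratio, its monotonicity in the number of collisions,
the separate lower tail and the scalar estimates are all replaced by the single
line \eqref{eq:key}. There is no parameter to optimize, and the best possible
range of $\eta$ follows because the integrand of $c$ decreases in $\eta$.

\section{Conclusion}

The guarantee for LMA follows by differentiating the probability of one sharing
pattern with respect to the collision probability. This proves the original bound
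for $\eta\le\eta_*$, the largest range on which it is always true, and gives a
valid replacement for all larger $\eta$.

\appendix

\section{LMA solves RSCMA}\label{app:main}

\textbf{Proof of Theorem~\ref{thm:main}.}
Let $X_i$ be the indicator of $h_i(l_i(v_1))=h_i(l_i(v_2))$. These bits are
independent, each equals $1$ with probability $\phi+(1-\phi)/m=\Gamma>0$, and $f$
is their average. This gives the mean and the variance. Since
$\epsilon=\eta\Gamma+|\Gamma-\phi|$, the event $|f-\phi|>\epsilon$ implies
$|f-\Gamma|>\eta\Gamma$. The latter has probability zero if $\Gamma=1$, so assume
$\Gamma<1$.

For $x\in\{0,1\}^d$ with average $\bar x$, and $0<p<1$, let
$w_p(x)=p^{d\bar x}(1-p)^{d(1-\bar x)}$ be the probability of $x$ under
independent bits of bias $p$. Then
\begin{equation}\label{eq:score}
\frac{\partial}{\partial p}\ln w_p(x)=\frac{d\,(\bar x-p)}{p(1-p)} .
\end{equation}
Call $x$ \emph{bad} if $|\bar x-\Gamma|>\eta\Gamma$. For bad $x$, one of the two
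numbers $(1\pm\eta)\Gamma$ lies strictly between $\Gamma$ and $\bar x$, and hence
in $(0,1)$. Call it $q=q(x)$. Along the segment $p=\Gamma+u(q-\Gamma)$,
$0\le u\le1$, we have
\[
(q-\Gamma)(\bar x-p)\ge(q-\Gamma)(q-p)=\eta^2\Gamma^2(1-u),
\qquad p(1-p)\le p\le\Gamma(1+\eta u).
\]
Integrating \eqref{eq:score} along this segment gives
\begin{equation}\label{eq:key}
\ln\frac{w_q(x)}{w_\Gamma(x)}
=d\int_0^1\frac{(q-\Gamma)(\bar x-p)}{p(1-p)}\dd u
\ \ge\ d\Gamma\eta^2\int_0^1\frac{1-u}{1+\eta u}\dd u
=c(\eta)\,d\Gamma\eta^2 .
\end{equation}
There are at most two values of $q$, and each $w_q$ sums to $1$. Therefore
\begin{equation}\label{eq:sum}
\Pr(|f-\Gamma|>\eta\Gamma)=\sum_{x\text{ bad}}w_\Gamma(x)
\le e^{-c(\eta)d\Gamma\eta^2}\sum_{x\text{ bad}}w_{q(x)}(x)
\le 2e^{-c(\eta)d\Gamma\eta^2}.
\end{equation}
This proves \eqref{eq:all}. For $\eta\le\eta_*$ we have $c(\eta)\ge1/3$, which
gives \eqref{eq:orig}. \hfill$\square$

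\section{Exact range of the original bound}\label{app:range}

\textbf{Proof of Theorem~\ref{thm:range}.}
If $\Gamma=1$, then $K=\infty$ and the left side of \eqref{eq:orig} is zero.
Assume $\Gamma<1$, keep the notation of Appendix~\ref{app:main}, and put
$a=(1+\eta)\Gamma$.

\medskip\noindent\textbf{Case 1: $K\ge1/3$.}
Let $x$ be bad, and bound the numerator in \eqref{eq:key} as before. If $q(x)=a$,
then $a<1$ and $p(1-p)=\Gamma(1+\eta u)(1-\Gamma-\eta\Gamma u)$, so the logarithm
in \eqref{eq:key} is at least $Kd\Gamma\eta^2$. If $q(x)=(1-\eta)\Gamma$, then
$p(1-p)\le\Gamma$, so it is at least $d\Gamma\eta^2/2$. Both quantities are at
least $d\Gamma\eta^2/3$, and summing as in \eqref{eq:sum} gives \eqref{eq:orig}.

\medskip\noindent\textbf{Case 2: $K<1/3$.}
Here $a<1$. For $0<\tau<1-a$, put $b=a+\tau$ and
\[
I_\tau=\int_\Gamma^{b}\frac{b+\tau-p}{p(1-p)}\dd p .
\]
As $\tau\to0$, this tends to
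$\int_\Gamma^a\frac{a-p}{p(1-p)}\dd p=K\Gamma\eta^2$. Fix $\tau$, independent of
$d$, with $I_\tau<\Gamma\eta^2/3$, and let $T=\{x:|\bar x-b|<\tau\}$. Every
$x\in T$ has $\bar x-\phi>a-\phi=\epsilon$. Since also $\bar x<b+\tau$,
integrating \eqref{eq:score} from $\Gamma$ to $b$ gives
$w_\Gamma(x)\ge e^{-dI_\tau}w_b(x)$. Under $w_b$, the average $\bar x$ has mean
$b$ and variance at most $1/(4d)$. By Chebyshev's inequality,
\[
\Pr(|f-\phi|>\epsilon)\ \ge\ e^{-dI_\tau}\sum_{x\in T}w_b(x)
\ \ge\ e^{-dI_\tau}\left(1-\frac1{4d\tau^2}\right).
\]
This exceeds $2e^{-d\Gamma\eta^2/3}$ for all sufficiently large $d$.

\medskip\noindent\textbf{The two consequences.}
If $a<1$, the denominator in $K$ equals $p(1-p)/\Gamma$ with $p=\Gamma(1+\eta u)$,
so it is at most $1/(4\Gamma)$. Hence $K\ge2\Gamma$, and this also holds when
$K=\infty$. The first consequence follows. Under the hypotheses of the second, we
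have $a<1$ and $K\le c(\eta)/(1-a)<1/3$. \hfill$\square$

\end{document}
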